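# A near-optimal αBB scheme for functions whose Hessian is bounded below by an interval matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The αBB algorithm builds its convex underestimators from an interval matrix, with midpoint $A$ and radius $R$, that bounds the Hessian of the objective from below. This paper studies how many convex subproblems are needed to find an $\varepsilon$-global minimum over a box when one such matrix is the only prior information. The answer is governed by an integer $k(R,t)$: the least number of negative eigenvalues left in a scaled lower bounding Hessian by a diagonal shift of separation distance at most $t$.

For every $A$, $R$, $t$ and dimension $n$, any randomized algorithm for radius $10R$ needs at least $(ct/(\varepsilon\log 2n))^{c\,k(R,t)}$ subproblems in the worst case. Conversely, an αBB scheme whose shifts come from semidefinite programs handles radius $R$ with at most $\exp(C\sum_{j\ge0}k(2R,2^j\varepsilon/5))$ subproblems. Here $c$ and $C$ are absolute constants.

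It follows that if any algorithm needs only $N$ subproblems for radius $20R$ and tolerance $c\varepsilon/\log 2n$, the scheme needs only $N^{O(\log\log N)}$ for radius $R$ and tolerance $\varepsilon$. Some loss in the radius is shown to be unavoidable in the lower bound. An interval matrix whose members all have fewer than 400 negative eigenvalues is shown to force $\varepsilon^{-\Omega(n)}$ subproblems.

## 1. Introduction

Nonconvex models in process design and molecular science are often too complicated for their convex envelopes to be known. The αBB algorithm (Maranas and Floudas, 1994; Adjiman *et al.*, 1998) treats such models by adding a quadratic term large enough to convexify every matrix in an interval enclosure of the Hessian. Adjiman *et al.* (1998) gave nine methods for choosing this term and found that none dominates the others. Behind their comparison lies a more basic question: given an interval Hessian, how much work does global minimization require, and does a quadratic shift come close to that amount?

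Later studies have mostly addressed the quality of a single underestimator. Floudas and Kreinovich (2007) examined its functional form, Skjäl *et al.* (2012) studied nondiagonal shifts, and Skjäl and Westerlund (2014) and Hladík (2015) improved the choice of parameters. Deciding whether an interval matrix needs any shift at all is strongly NP-hard (Ahmadi and Hall, 2020). The matrix cube theorem of Ben-Tal and Nemirovski (2002) decides it up to a factor $\pi/2$ in the radius.

The total work is understood in special cases. A uniform bound on the second derivatives leads to the order $\varepsilon^{-n/2}$ (Nemirovski and Yudin, 1983). For a quadratic objective, it suffices to subdivide along the negative eigenvectors (Vavasis, 1992). For Lipschitz functions, Bachoc *et al.* (2021) proved that branch and bound is nearly optimal among certified methods, with constants exponential in $n$. None of these results says how the complexity depends on a given interval matrix, whose members may be negative in quite different directions.

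In this paper, that dependence is bounded from both sides for every symmetric interval matrix. Let $N(R,\varepsilon)$ be the worst-case number of convex subproblems needed on $[-1,1]^n$ when the Hessian is known only to be bounded below by $[A-R,A+R]$. The main result is that, for all $t,\varepsilon>0$,

$$c\,k(R/10,t)\,\log\frac{ct}{\varepsilon\log 2n}\;\le\;\log N(R,\varepsilon)\;\le\;C\sum_{j\ge0}k(2R,2^j\varepsilon/5).\tag{1}$$

The constants are independent of the dimension and of the matrix. The matrix cube theorem locates, up to a factor in the radius, the point at which convexity is lost. Equation (1) describes the cost of optimization beyond that point.

Section 2 defines the model and the integer $k$. The upper bound is proved in Section 3 and the lower bound in Section 4. The two are compared in Section 5.

## 2. Global optimization with an interval Hessian

Throughout, $|x|$ is taken componentwise, $\|x\|_M^2=x^TMx$ and $\langle P,X\rangle=\operatorname{tr}PX$. The semidefinite order is written $\succeq$, and $\nu(P)$ is the number of negative eigenvalues of $P$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

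### 2.1. The class of functions

After a rescaling of the variables, the problem is

$$f^*=\min_{x\in B}f(x),\qquad B=[-1,1]^n .$$

Fix a symmetric matrix $A$. For a symmetric matrix $R$ with nonnegative entries, $[A\pm R]$ is the set of symmetric matrices $H$ with $|H_{ab}-A_{ab}|\le R_{ab}$.

**Definition 2.1.** *The class $\mathcal F(R)$ consists of the $C^2$ functions $f$ such that, for each $x\in B$, $\nabla^2f(x)\succeq H$ for some $H\in[A\pm R]$.*

This one-sided condition is all that the convexity proof of αBB uses. It holds for every function with Hessian in $[A\pm R]$, and it is preserved when smooth convex terms are added. For $A=R=0$ it describes the smooth convex functions.

The upper bound in (1) therefore also covers functions whose Hessian lies inside the interval matrix. The lower bound is not claimed for that smaller class, which for $R=0$ contains only quadratics.

### 2.2. Counting convex subproblems

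**Definition 2.2.** *A call consists of a nonempty compact convex set $K\subseteq B$ and a continuous function $\phi$ such that $f+\phi$ is convex on $K$ for every $f\in\mathcal F(R)$. It returns the minimizer of $f+\phi$ over $K$ of least Euclidean norm, together with the germ of $f$ at that point.*

*$N(R,\varepsilon)$ is the least $N$ for which a randomized algorithm making at most $N$ calls obtains, for every $f\in\mathcal F(R)$ and with probability at least $1/2$, a returned point with $f(x)\le f^*+\varepsilon$.*

A bounding step of αBB based on $[A\pm R]$ is a call, whether its perturbation is diagonal, nondiagonal or nonquadratic. An evaluation of $f$ and its derivatives is a call in which $K$ is a single point. Computation between calls is free. The interval matrix is given once, so sharper enclosures on subdomains are outside the model.

### 2.3. The residual index

Let $\mathcal D(R)$ be the set of diagonal matrices $D\succeq R$. Their diagonal entries are nonnegative.

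**Lemma 2.3.**

*(a) If $D\in\mathcal D(R)$, then $|x|^TR|y|\le\|x\|_D\|y\|_D$ for all $x,y$. In particular, $H\succeq A-D$ for all $H\in[A\pm R]$.*

*(b) For every vector $\sigma\ge0$, $\inf_{D\in\mathcal D(R)}\sigma^TD\sigma=\sigma^TR\sigma$.*

**Proof.** Since $|x^TRx|\le|x|^TR|x|\le x^TDx$, we have $-D\preceq R\preceq D$. This gives (a).

For $d>0$, let $D(d)=\operatorname{diag}((Rd)_a/d_a)$. Then

$$x^T(D(d)-R)x=\tfrac12\sum_{a,b}R_{ab}d_ad_b\,(x_a/d_a-x_b/d_b)^2\ge0 ,$$

so $D(d)\in\mathcal D(R)$. If $d>\sigma$, then $\sigma^TD(d)\sigma\le d^TRd$. Letting $d$ decrease to $\sigma$ proves (b). □

For $d=(1,\dots,1)$, the matrix $A-D(d)$ is the lower bounding Hessian in Method I.4 of Adjiman *et al.* (1998), which follows Stephens (1997). A general $d$ adds the Gerschgorin scaling of their Method II.1. A diagonal shift $\Delta\succeq0$ has maximum separation distance $\operatorname{tr}\Delta$ on $B$.

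**Definition 2.4.** *For $t>0$, the residual index is*

$$k(R,t)=\min\{\nu(A-D+2\Delta):\ D\in\mathcal D(R),\ \Delta\succeq0\text{ diagonal},\ \operatorname{tr}\Delta\le t\}.$$

It is nonincreasing in $t$ and vanishes for large $t$.

### 2.4. Illustrative example

Let $A=I$, and let $R_r$ have all entries equal to $r/n$. Then $D\in\mathcal D(R_r)$ exactly when $D\succ0$ and

$$\sum_a 1/D_{aa}\le n/r.\tag{2}$$

For $r\le1$, the choice $D=I$ gives $k(R_r,t)=0$.

For $r=2$, at most $3n/4$ indices have $D_{aa}\le3/2$. If $\operatorname{tr}\Delta\le n/32$, at most $n/8$ indices have $\Delta_{aa}>1/4$. Hence

$$k(R_2,n/32)\ge n/8.\tag{3}$$

## 3. An αBB scheme with semidefinite branching directions

At each level, the scheme splits the required shift into three parts. A diagonal part is controlled by the box, and a second part by an ellipsoid found at the previous level. Only the third part requires branching. It is chosen by a reweighted trace minimization, similar to the rank heuristic of Fazel *et al.* (2003).

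### 3.1. The procedure

Let $t_j=2^j\varepsilon/5$, and let $J$ be the least $j\ge0$ with $k(2R,t_j)=0$. Testing this equality is a semidefinite feasibility problem. Start with $M=(40t_J/n)I$ and the single center $z=0$. For $j=J,J-1,\dots,0$, set $t=t_j$ and perform the following steps.

*Step 1.* Solve the semidefinite program

$$\begin{aligned}\tau=\min\ &\operatorname{tr}(M^{-1}Q)\\ \text{s.t. }&A+2\Delta+M/40+Q\succeq2D,\\ &D\in\mathcal D(R),\quad Q\succeq0,\quad \Delta\succeq0\text{ diagonal},\quad \operatorname{tr}\Delta\le t .\end{aligned}\tag{4}$$

*Step 2.* Choose linear coordinates $y_i(x)$ with $\|x\|_M^2=\sum y_i^2$ and $\|x\|_Q^2=\sum q_iy_i^2$. Let $\mathcal I=\{i:q_i>1/40\}$. If $\mathcal I$ is nonempty, set $h^2=4t/\tau$.

*Step 3.* For each center $z$ and each $m\in\mathbb Z^{\mathcal I}$ with $\|m\|_1\le40\tau$, form the region

$$K=\{x\in B:\ \|x-z\|_M^2\le40t,\ \ |y_i(x-z)-m_ih|\le h/2\ \ (i\in\mathcal I)\}.$$

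If $K$ is nonempty, minimize over it the function

$$\begin{aligned}\mathcal L(x)=f(x)&+2\sum_a\Delta_{aa}(x_a^2-1)+\tfrac1{20}\big(\|x-z\|_M^2-40t\big)\\&+\sum_{i\in\mathcal I}q_i\big((y_i(x-z)-m_ih)^2-h^2/4\big).\end{aligned}\tag{5}$$

*Step 4.* Take the minimizers as the new centers. Let $Q_{\mathcal I}$ be the matrix of the form $\sum_{i\in\mathcal I}q_iy_i^2$, and replace $M$ by

$$M'=A+2S,\qquad\text{where } S=2\Delta+M/20+Q_{\mathcal I}.$$

The best point found is the output. Program (4) is solved once per level and does not depend on $f$. All subproblems are taken to be solved exactly.

### 3.2. Validity of the procedure

**Lemma 3.1.** *Let $f\in\mathcal F(R)$ have a global minimizer $x^*$, and let $M\succ0$. Then each function (5) is convex on $B$, and*

$$M'\succ0,\qquad M'\succeq2D,\qquad M'\succeq -A.\tag{6}$$

*If $\|x^*-z\|_M^2\le40t$ for some center $z$, then some new center $z'$ satisfies*

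$$f(z')\le f^*+5t,\qquad\|x^*-z'\|_{M'}^2\le20t.$$

*Each center gives rise to at most $2^{120\tau}$ calls.*

**Proof.** Since $Q\preceq M/40+Q_{\mathcal I}$, the constraint in (4) gives $A+S\succeq2D\succeq0$. As $S\succ0$, (6) follows. By Lemma 2.3,

$$\nabla^2\mathcal L\succeq A-D+2S=M'-D\succeq M'/2 .$$

Choose $m_i$ as a nearest integer to $y_i(x^*-z)/h$. Then $y_i(x^*-z)^2\ge h^2|m_i|/4$, so $\|m\|_1\le40\tau$. Thus $x^*$ lies in one of the regions $K$.

On this region, the three perturbations in (5) are nonpositive, with absolute values at most $2t$, $2t$ and $t$. If $z'$ minimizes $\mathcal L$ over $K$, strong convexity gives

$$\tfrac14\|x^*-z'\|_{M'}^2\le\mathcal L(x^*)-\mathcal L(z')\le f^*-f(z')+5t .$$

Both assertions about $z'$ follow.

Finally, $|\mathcal I|\le40\tau$. The number of vectors $m$ is therefore at most

$$2^{|\mathcal I|}\binom{|\mathcal I|+\lfloor40\tau\rfloor}{|\mathcal I|}\le2^{120\tau}.\qquad\square$$

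### 3.3. Number of subproblems

The next lemma shows that program (4) competes with the residual index without computing it.

**Lemma 3.2.** *Suppose that $M\succ0$, $M\succeq-A$ and $M\succeq2D^\circ$ for some $D^\circ\in\mathcal D(R)$. Then $\tau\le42\,k(2R,t)$.*

**Proof.** Let $k=k(2R,t)$. Choose $D^*\in\mathcal D(R)$, a feasible $\Delta^*$, and a subspace $V$ of codimension $k$ on which $A-2D^*+2\Delta^*\succeq0$.

For any symmetric $W$,

$$\min\{\operatorname{tr}(M^{-1}Q):Q\succeq0,\ Q\succeq W\}=\max_{0\preceq X\preceq M^{-1}}\langle W,X\rangle .$$

Fix $\Delta=\Delta^*$ in (4). The resulting expression is affine in $D$ and in $X$, and $X$ ranges over a compact convex set. The minimax theorem and Lemma 2.3(b) give

$$\tau\le\max_{0\preceq X\preceq M^{-1}}\Big(2\sigma^TR\sigma-\langle A+2\Delta^*+M/40,X\rangle\Big),\qquad\sigma_a=\sqrt{X_{aa}}.\tag{7}$$

Fix $X$ and put $\mu=\langle M,X\rangle$. Let $\Pi$ be the orthogonal projection onto $\{v:X^{1/2}v\in V\}$, and set

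$$X'=X^{1/2}\Pi X^{1/2},\qquad X''=X-X'.$$

Both matrices are positive semidefinite, and the range of $X'$ lies in $V$. The matrix $X''\preceq M^{-1}$ has rank at most $k$, so $\langle M,X''\rangle\le k$.

Define $\sigma'$ and $\sigma''$ from $X'$ and $X''$ as in (7). Then $\sigma\le\sigma'+\sigma''$. Lemma 2.3(a), applied with $D^*$ and $D^\circ$, yields

$$2\sigma^TR\sigma\le\langle2D^*,X'\rangle+2\sqrt{\mu k}+k .$$

Moreover, $-\langle A+2\Delta^*,X''\rangle\le k$. The expression in (7) is therefore at most

$$\langle2D^*-A-2\Delta^*,X'\rangle+2\sqrt{\mu k}-\mu/40+2k\le42k .\qquad\square$$

**Theorem 3.3.** *For every $f\in\mathcal F(R)$, the procedure returns a point with $f(x)\le f^*+\varepsilon$ after at most $2^{C\sum_{j\ge0}k(2R,t_j)}$ calls.*

**Proof.** At level $J$, the initial ellipsoid contains $B$. Since $20t_j=40t_{j-1}$, Lemma 3.1 applies at every level. At level $0$ it gives accuracy $5t_0=\varepsilon$.

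At level $J$ we have $\tau=0$. At every later level, (6) allows Lemma 3.2 to be used. With $s=\sum_jk(2R,t_j)$, the number of calls is at most $(J+1)2^{5040s}$. Finally $J\le s$, because $k(2R,t_j)\ge1$ for $j<J$. □

## 4. A lower bound for all algorithms

A large residual index need not come from any single member of the interval matrix. The hard functions must therefore use different members in different regions. The proof first extracts many directions, each negative for its own member. It then joins the corresponding quadratics into one function with many wells, and repeats the construction inside each well.

In this section, a symmetric form $G$ on a subspace is written $G(x,y)$, with $G(x)=G(x,x)$. Matrices are identified with their forms.

### 4.1. Gaussian certificates

The following lemma uses a truncated logarithmic determinant, in the spirit of the change of density of D. R. Lewis (1978).

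**Lemma 4.1.** *Let $P$ be a positive semidefinite form on a subspace $V\subseteq\mathbb R^n$. Let $\mathcal G$ be either a single symmetric form on $V$ or a nonempty closed convex set of positive semidefinite forms on $V$.*

*For every $t>0$ there are $G\in\mathcal G$, a diagonal $\Delta\succ0$ with $\operatorname{tr}\Delta\le t/2$, and a real $\kappa\ge0$, such that $P+2\Delta-G$ is positive definite on a subspace of codimension at most $\kappa$ in $V$. If $\kappa>0$, there are also a subspace $U\subseteq V$ and a centered Gaussian vector $Z$ in $U$ such that:*

1. *$G\succ0.95(P+2\Delta)$ on $U$;*
2. *in the inner product $G$ on $U$, the covariance of $Z$ has trace $1$ and operator norm at most $1/\kappa$;*
3. *$\mathbb E\|Z\|_\infty^2\le C\log(2n)/t$;*
4. *$\mathbb E\,G'(Z)\ge1$ for all $G'\in\mathcal G$.*

**Proof.** Let $w$ be the continuous function equal to $0$ on $(-\infty,0.95]$, equal to $1$ on $[1,\infty)$, and affine in between. Let $\psi$ vanish on $(-\infty,0.95]$ and satisfy $\psi'(\lambda)=w(\lambda)/\lambda$ elsewhere. Minimize

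$$\Psi(G,\Delta)=\sum_i\psi(\lambda_i)$$

over $G\in\mathcal G$ and diagonal $\Delta\succeq\frac{t}{4n}I$ with $\operatorname{tr}\Delta\le t/2$. Here the $\lambda_i$ are the eigenvalues of $G$ relative to $P+2\Delta$ on $V$. A minimizer exists, because $\Delta$ ranges over a compact set and $\Psi\to\infty$ as a positive semidefinite $G$ grows.

At a minimizer, take eigenvectors $v_i$ orthonormal for $P+2\Delta$, and put $w_i=w(\lambda_i)$ and $\kappa=\sum w_i$. At most $\kappa$ eigenvalues are at least $1$, which proves the first assertion.

Let $U$ be the span of the $v_i$ with $\lambda_i>0.95$. Summing over these indices, define

$$X=\sum\frac{w_i}{\lambda_i}v_iv_i^T,\qquad Y=\sum w_iv_iv_i^T .$$

Let $Z$ have covariance matrix $X/\kappa$. Property 1 is immediate. Property 2 holds because the vectors $v_i/\sqrt{\lambda_i}$ are orthonormal for $G$.

For a $C^1$ function $\psi$, the map $W\mapsto\operatorname{tr}\psi(W)$ has gradient $\psi'(W)$ (A. S. Lewis, 1996). Hence $d\Psi=\langle dG,X\rangle-2\langle d\Delta,Y\rangle$. Optimality in $G$ gives $\langle G',X\rangle\ge\langle G,X\rangle=\kappa$, which is property 4.

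Optimality in $\Delta$, tested against $\frac{t}{4n}I+\frac t4e_ae_a^T$, gives

$$\tfrac t4Y_{aa}\le\langle\Delta,Y\rangle\le\tfrac12\langle P+2\Delta,Y\rangle=\kappa/2 .$$

Since $X\preceq Y/0.95$, each coordinate of $Z$ has variance at most $3/t$. Property 3 follows from the usual bound on the maximum of $n$ Gaussian variables. □

### 4.2. Hiding a minimum

Let $\mathcal K$ be the convex hull of finitely many symmetric forms on a Euclidean space $U$. A continuous function $g$ is called *$\mathcal K$-admissible* if, for every $X\succ0$,

$$\langle X,\nabla^2g\rangle\ge\min_{T\in\mathcal K}\langle X,T\rangle$$

in the sense of distributions. Classes of this type are studied by Harvey and Lawson (2009).

For fixed $X$, the condition says that $g$ minus a certain quadratic is subharmonic after a linear change of variables. Admissibility is therefore a local property. It is preserved by finite maxima, by mollification, by adding convex functions, and by the rescaling $g\mapsto s^2g((\cdot-z)/s)$.

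If $g$ is smooth and admissible, then at each point $\nabla^2g\succeq T$ for some $T\in\mathcal K$. Otherwise, a positive semidefinite functional would strictly separate $\nabla^2 g$ from $\mathcal K$ plus the positive semidefinite cone, and so would a nearby positive definite one.

The next lemma adapts the classical hidden-well argument (Nemirovski and Yudin, 1983) to convex subproblems.

**Lemma 4.2.** *Let $U\subseteq\mathbb R^n$, and suppose that each form generating $\mathcal K$ strictly dominates, on $U$, some member of $[A\pm10R]$. Let $g_0,\dots,g_p$ be $\mathcal K$-admissible on $U$, and let $W_1,\dots,W_p$ be disjoint closed balls in $U$. Suppose that $g_0\ge0$ and that, for each $i\ge1$, $g_i=g_0$ outside $W_i$ and $\min_{U\cap B}g_i<-\varepsilon$. Then $N(10R,\varepsilon)\ge p/2$.*

**Proof.** Mollifying with a common kernel of small support, and slightly enlarging the balls, makes the $g_i$ smooth and preserves the hypotheses. Let $\pi$ be the Euclidean projection onto $U$, and set

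$$f_i(x)=g_i(\pi x)+\Lambda\|x-\pi x\|_2^2 .$$

If $T\succ H$ on $U$, a Schur complement shows that $T(\pi v)+2\Lambda\|v-\pi v\|_2^2\ge H(v)$ for all $v$ once $\Lambda$ is large. There are finitely many generators and $[A\pm10R]$ is convex. Thus one value of $\Lambda$ puts all the $f_i$ in $\mathcal F(10R)$.

Suppose that a call on $f_0$ returns a point $x$ with $\pi x\notin W_i$. Then $f_i=f_0$ near $x$. The point $x$ is a local minimizer, hence a global one, of the convex function $f_i+\phi$ on $K$. The two convex sets of minimizers agree near $x$, so $x$ has least norm in both. The call therefore returns the same answer on $f_i$.

Fix the random choices of an algorithm that makes at most $N$ calls, and run it on $f_0$. The projections of the returned points meet at most $N$ of the balls. For every other index $i$, the run on $f_i$ is identical and sees only nonnegative values, so it fails. Averaging over $i$ gives $N/p\ge1/2$. □

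**Lemma 4.3.** *Let $H\in[A\pm10R]$ be negative definite on a nonzero subspace $U$, and put $\|x\|^2=-H(x)$. If $U\cap B$ contains $p$ points at mutual distances greater than $7\sqrt\varepsilon$, then $N(10R,\varepsilon)\ge p/2$.*

**Proof.** For these points $x_i$, take $g_0=0$ and

$$g_i(x)=-\tfrac14\big(3\sqrt\varepsilon-\|x-x_i\|\big)_+^2=\sup_{\|y-x_i\|\ge3\sqrt\varepsilon}\big(-\tfrac14\|x-y\|^2\big).$$

Each $g_i+\frac14\|x\|^2$ is convex. Lemma 4.2 applies with $\mathcal K=\{H/2\}$. □

### 4.3. Many directions of negative curvature

For $z\in\mathbb R^n$, define the matrix

$$E_z=9.5\,\big(R_{ab}\operatorname{sign}z_a\operatorname{sign}z_b\big)_{a,b}.$$

Then $A-E_z/0.95\in[A\pm10R]$.

In Sections 4.3 and 4.4, $U\subseteq\mathbb R^n$ carries an inner product $G$ with norm $\|\cdot\|$, and $Z$ is a centered Gaussian vector in $U$. It is assumed that properties 2 and 3 of Lemma 4.1 hold and that, with $\sigma_a^2=\mathbb EZ_a^2$,

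$$G\succ0.95A\ \text{ on }U,\qquad |x|^TR|y|\le\|x\|\,\|y\|\ \ (x,y\in U),\qquad\sigma^TR\sigma\ge1.\tag{8}$$

In particular, each $E_z$ has operator norm at most $9.5$ on $U$.

Standard Gaussian variables $\xi,\xi'$ with correlation $r$ satisfy

$$\mathbb E|\xi\xi'|=\tfrac2\pi\big(\sqrt{1-r^2}+r\arcsin r\big)\ge\tfrac2\pi,\qquad\mathbb E\operatorname{sign}(\xi\xi')=\tfrac2\pi\arcsin r.\tag{9}$$

The function $\beta(z)=E_z(z)=9.5|z|^TR|z|$ therefore has mean

$$\mathbb E\beta(Z)\ge19/\pi>6.04.\tag{10}$$

This is the Gaussian estimate behind the theorem of Ben-Tal and Nemirovski (2002), which needs one negative direction. Exponentially many compatible directions are needed here. They will be scaled into the box at the cost of a factor $\log 2n$, as in Nemirovski *et al.* (1999).

**Lemma 4.4.** *For $0<\eta<1$ there are positive numbers $\kappa_\eta,c_\eta,C_\eta$ with the following property. If $\kappa\ge\kappa_\eta$, there are $p\ge e^{c_\eta\kappa}$ points $z_l\in U$ with $\|z_l\|_\infty^2\le C_\eta\log(2n)/t$, and forms $T_l\preceq E_{z_l}$ on $U$ of operator norm at most $32$, such that for all $i,j,l$,*

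$$G(z_i,z_j)=\delta_{ij}+O(\eta),\qquad T_l(z_i,z_j)=6\,\delta_{il}\delta_{jl}+O(\eta).\tag{11}$$

*The constants in $O(\eta)$ are absolute.*

**Proof.** For a standard Gaussian vector $\xi$ and a symmetric matrix $W$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that

$$\Pr\big(|\xi^TW\xi-\operatorname{tr}W|>\eta\big)\le2\exp\big(-c\min\{\eta^2/\|W\|_F^2,\ \eta/\|W\|\}\big).$$

By property 2, every form $T$ of operator norm at most $10$ on $U$ therefore satisfies

$$\Pr\big(|T(Z)-\mathbb ET(Z)|>\eta\big)\le2e^{-c\eta^2\kappa}.\tag{12}$$

The same bound holds for a linear functional of norm at most $20$, whose variance is at most $400/\kappa$.

By (8), $|\beta(z)-\beta(z')|\le9.5\|z-z'\|(\|z\|+\|z'\|)$. The Gaussian Poincaré inequality gives

$$\operatorname{Var}\beta(Z)\le\kappa^{-1}\,\mathbb E\|\nabla\beta(Z)\|^2\le361/\kappa.$$

With (10), this yields $\Pr(\beta(Z)<6)\le C/\kappa$.

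Next, let $e(z)=\sum_{a,b}(E_z)_{ab}\operatorname{Cov}(Z_a,Z_b)$, the mean of $E_z(Z)$ for fixed $z$. Then $|e|\le9.5$, and $\mathbb Ee(Z)\ge0$ by the second formula in (9). Hence $\Pr(e(Z)\ge-\eta)\ge\eta/11$.

For large $\kappa_\eta$ and $C_\eta$, the event

$$\beta(Z)\ge6,\quad e(Z)\ge-\eta,\quad\big|\|Z\|^2-1\big|\le\eta,\quad\|Z\|_\infty^2\le C_\eta\log(2n)/t$$

thus has probability at least $\eta/22$. Draw $z_1,\dots,z_p$ independently from the law of $Z$ conditioned on this event, and consider the requirements

$$|G(z_i,z_j)|\le\eta\ \text{ and }\ |E_{z_l}(z_i,z_j)|\le\eta\quad(i\ne j),\qquad|E_{z_l}(z_i)-e(z_l)|\le\eta\quad(i\ne l).$$

When $i\ne j$, one of these two indices differs from $l$. Conditionally on the other points, the first two expressions are then linear functionals of a single point. The third is covered by (12). Each requirement fails with probability at most $(44/\eta)e^{-c\eta^2\kappa}$. There are at most $3p^3$ of them, so all can be met with $p=\lceil e^{c_\eta\kappa}\rceil$.

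Let $\Pi_l(x)=G(z_l,x)^2/\|z_l\|^2$, and define

$$T_l=E_{z_l}-\max\{e(z_l),0\}\,(G-\Pi_l)-(\beta(z_l)-6)\,\Pi_l .$$

The subtracted forms are positive semidefinite, with norms at most $9.5$ and $13$. Substituting the requirements gives (11). □

### 4.4. Nested wells

Let $\mathcal K$ be the convex hull of $G$ and the forms $G-T_l$.

**Lemma 4.5.** *If $\eta$ is a sufficiently small absolute constant, there are an absolute constant $C_1\ge1$ and a $\mathcal K$-admissible function $F$ on $U$ such that:*

*(a) $F(x)\le\|x\|^2+C_1$ everywhere;*

*(b) $F(x)\ge0.09$ if $\|x-z_l\|\ge0.2$ for all $l$;*

*(c) $F(x)\le-0.005$ if $\|x-z_l\|\le\eta/10$ for some $l$.*

**Proof.** Let $d(x)$ be the distance to the convex hull of the $z_l$, and let $\Omega=\{d<2\eta\}$. Each $x\in\Omega$ is within $2\eta$ of a convex combination $\sum\theta_iz_i$. Put $s_l=G(z_l,x)$. By (11), uniformly in $p$,

$$s_l=\theta_l+O(\eta),\qquad T_l(x)=6s_l^2+O(\eta),\qquad\|x-z_l\|^2\le2(1-s_l)^2+O(\eta).\tag{13}$$

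In particular, at most one index has $s_l\ge0.51$. The quadratic

$$\chi_l(x)=-\tfrac12T_l(x)+3.3s_l-0.9065$$

has Hessian $-T_l$, and on $\Omega$ it satisfies

$$\chi_l(x)=0.001-3(s_l-0.55)^2+O(\eta).$$

It is negative where $s_l=0.52$ and positive where $s_l=0.55$. Define on $\Omega$

$$\chi(x)=\begin{cases}0&\text{if all }s_l\le0.52,\\ \max\{0,\chi_l(x)\}&\text{if }0.52\le s_l\le0.55,\\ \chi_l(x)&\text{if }s_l\ge0.55.\end{cases}$$

Near each point, $\chi$ coincides with $0$, with some $\chi_l$, or with their maximum. Hence $\frac12\|x\|^2+\chi$ is admissible on $\Omega$. Now set

$$F(x)=\tfrac12\|x\|^2+0.1+\max\{\chi(x),\ 2d(x)/\eta-1\},$$

where the first entry of the maximum is omitted outside $\Omega$. Since $\chi<1$, the second entry already dominates where $d>\eta$. As $d$ is convex, $F$ is admissible on $U$.

Property (a) follows from $d(x)\le\|x\|+2$.

Property (b) is clear outside $\Omega$, and also where all $s_l\le0.55$. In the remaining case, (13) shows that the exceptional value $s=s_l$ lies in $[0.55,0.9]$, and

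$$F(x)\ge0.1+\tfrac12s^2-3(s-0.55)^2-O(\eta).$$

The function $\frac12s^2-3(s-0.55)^2$ is concave and positive at both endpoints. This proves (b).

In case (c), the second entry of the maximum is at most $-0.8$, while $\chi=-0.6065+O(\eta)$. Thus $F=-0.0065+O(\eta)$. □

This value of $\eta$ is fixed from now on, so that $\kappa_\eta$, $c_\eta$ and $C_\eta$ are absolute constants. Write

$$u=\frac{t}{\varepsilon\log2n}.$$

**Lemma 4.6.** *If $\kappa\ge\kappa_\eta$, then $N(10R,\varepsilon)\ge\frac12(cu)^{c\kappa}$.*

**Proof.** Fix an absolute constant $\rho>0$ with $\rho\le\eta/20$ and $C_1\rho^2\le0.005$. Given admissible functions $g_1,\dots,g_p$, each bounded above by $\|x\|^2+C_1$, define

$$\mathcal T(g_1,\dots,g_p)(x)=\begin{cases}\max\{F(x),\ \rho^2g_l((x-z_l)/\rho)\}&\text{if }\|x-z_l\|\le\frac14,\\ F(x)&\text{if there is no such }l.\end{cases}$$

The points $z_l$ are more than $1$ apart. On the shell $0.2\le\|x-z_l\|\le0.25$, the second entry is at most $0.0675$, while $F\ge0.09$. The new function is therefore admissible. It is again bounded above by $\|x\|^2+C_1$, and it is nonnegative if all the $g_l$ are.

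Start with

$$g^{(0)}=\max\{\|x\|^2-1,\tfrac12\|x\|^2\},\qquad g_\emptyset=\|x\|^2-1,\qquad z_\emptyset=0.$$

Set $g^{(m)}=\mathcal T(g^{(m-1)},\dots,g^{(m-1)})$. For a word $\omega=(l,\omega')\in\{1,\dots,p\}^m$, define $g_\omega$ in the same way but with $g_{\omega'}$ in position $l$, and put $z_\omega=z_l+\rho z_{\omega'}$. Then $\|z_\omega\|\le2$. Induction, using property (c), gives

$$g^{(m)}\ge0,\qquad g_\omega(z_\omega)=-\rho^{2m},\qquad g_\omega=g^{(m)}\ \text{ where }\|x-z_\omega\|>2\rho^m .$$

If two words first differ in position $i$, their centers are at least $\rho^{i-1}(1-4\rho)>4\rho^m$ apart. The $p^m$ exceptional balls are therefore disjoint.

Let $b^2=4C_\eta\log(2n)/t$, so that $z_\omega/b\in B$. Replace each function $g$ by $g(bx)/(0.95b^2)$. The new functions are admissible for $\mathcal K/0.95$. By (8), on $U$,

$$G/0.95\succ A,\qquad(G-T_l)/0.95\succ A-E_{z_l}/0.95 .$$

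Lemma 4.2 now gives $N(10R,\varepsilon)\ge\frac12e^{c_\eta\kappa m}$ whenever $\rho^{2m}\ge b^2\varepsilon$.

If $b^2\varepsilon\le1$, the largest such $m$ is at least $\log(\rho^2u/(4C_\eta))/\log\rho^{-2}$, which proves the claim. Otherwise $cu<1$ for small $c$, and the claim follows from $N\ge1$. □

### 4.5. Overall lower bound

**Theorem 4.7.** *There is an absolute constant $c>0$ such that, for all $n$, $A$, $R$ and all $t,\varepsilon>0$,*

$$N(10R,\varepsilon)\ge\Big(\frac{ct}{\varepsilon\log2n}\Big)^{c\,k(R,t)}.$$

**Proof.** Put $k=k(R,t)$. Since $N\ge1$, it may be assumed that $k\ge1$ and that $u$ exceeds a large absolute constant.

Apply Lemma 4.1 with $V=\mathbb R^n$, $P=0$ and $\mathcal G=\{-A\}$. This gives $\Delta_1$, $\kappa_1$ and a subspace $V_1$ of codimension at most $\kappa_1$ on which $A+2\Delta_1\succ0$.

Apply it again with $V=V_1$ and $P=A+2\Delta_1$, taking for $\mathcal G$ the closure of the set of restrictions to $V_1$ of the matrices in $\mathcal D(R)$. This gives $G$, $\Delta_2$ and $\kappa_2$. The form $A+2\Delta_1+2\Delta_2-G$ is positive definite on a subspace of codimension at most $\kappa_1+\kappa_2$ in $\mathbb R^n$. It remains so when $G$ is replaced by a sufficiently close restriction of some $D\in\mathcal D(R)$. Hence

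$$k\le\kappa_1+\kappa_2 .$$

*Case 1: $\kappa_1\ge k/2$.* Use $U$ and $Z$ from the first application, with $\|x\|^2=-A(x)$ and $\kappa=\kappa_1$. The covariance has eigenvalues $w_i/\kappa$, where $w_i\in[0,1]$ and $\sum w_i=\kappa$. For $y\in U$ and $\lambda>0$,

$$\mathbb Ee^{-\lambda\|Z-y\|^2}\le\prod_i(1+2\lambda w_i/\kappa)^{-1/2}\le(1+2\lambda/\kappa)^{-\kappa/2}.$$

Taking $\lambda=\kappa/(2r^2)$ gives $\Pr(\|Z-y\|\le r)\le(er^2)^{\kappa/2}$.

With $b^2=C\log(2n)/t$, the vector $Z/b$ lies in $B$ with probability at least $1/2$. The balls of radius $7\sqrt\varepsilon$ around a maximal $7\sqrt\varepsilon$-separated subset of $U\cap B$ cover $U\cap B$. That subset therefore has at least $\frac12(49eb^2\varepsilon)^{-\kappa/2}$ points. Lemma 4.3 gives $N\ge\frac14(cu)^{k/4}$.

In the other two cases $\kappa_2\ge k/2$, and $U$ and $Z$ are taken from the second application. The three conditions in (8) hold. The first follows from property 1, the second from Lemma 2.3(a) by passing to the limit, and the third from property 4 and Lemma 2.3(b).

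*Case 2: $\kappa_2\ge\kappa_\eta$.* Lemma 4.6 gives $N\ge\frac12(cu)^{ck}$.

*Case 3: $\kappa_2<\kappa_\eta$.* Let $H_z=A-E_z/0.95$. By (8) and (10), $\mathbb E[-H_Z(Z)]\ge5$. By property 3, some $z\ne0$ satisfies

$$-H_z(z)\ge ct\|z\|_\infty^2/\log2n .$$

Lemma 4.3, applied to the line through $z$, gives $N\ge\frac12(cu)^{1/2}$. Here $k<2\kappa_\eta$ is bounded by an absolute constant.

In every case, $N\ge\frac14(cu)^{ck}$. Since $k\ge1$, the factor $\frac14$ can be absorbed by decreasing $c$. □

*Illustrative example.* For $r=20$, every member of $[I\pm R_{r}]$ differs from $I$ by a matrix of Frobenius norm at most $20$. It therefore has fewer than $400$ negative eigenvalues. If any one member $H$ were a lower bound on the Hessian throughout the box, Theorem 3.3 with midpoint $H$ and radius $0$ would give an exponent of $1/\varepsilon$ independent of $n$. For the whole interval matrix, however, (3) and Theorem 4.7 give

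$$N(R_{20},\varepsilon)\ge\Big(\frac{cn}{\varepsilon\log2n}\Big)^{cn}.$$

The number of negative eigenvalues of the individual members thus does not control the complexity.

## 5. Comparison of the two bounds

Theorems 3.3 and 4.7 together prove (1). Their first consequence concerns the exponent of $1/\varepsilon$.

**Theorem 5.1.** *Let $k_0(R)=\lim_{t\downarrow0}k(R,t)$. For every symmetric interval matrix,*

$$c\,k_0(R/10)\le\liminf_{\varepsilon\to0}\frac{\log N(R,\varepsilon)}{\log(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{\log N(R,\varepsilon)}{\log(1/\varepsilon)}\le C\,k_0(2R).$$

**Proof.** For the lower bound, fix $t$ so small that $k(R/10,t)=k_0(R/10)$. For the upper bound, the sum in Theorem 3.3 has at most $\log_2(1/\varepsilon)+O(1)$ nonzero terms, each at most $k_0(2R)$. □

The second consequence holds uniformly in the dimension, the matrix and the tolerance.

**Theorem 5.2.** *There are absolute constants $c',C>0$ with the following property. If $N_*=N(20R,\,c'\varepsilon/\log2n)$, then the procedure of Section 3 minimizes every $f\in\mathcal F(R)$ to accuracy $\varepsilon$ with at most*

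$$N_*^{\,C\log(2+\log N_*)}$$

*calls.*

**Proof.** Take $c'=c/10$, with $c$ from Theorem 4.7. That theorem, applied to $2R$ and $t_j$, gives

$$(j+1)\,k(2R,t_j)\le L,\qquad\text{where } L=c^{-1}\log_2N_* .$$

Since the residual index is an integer, it vanishes when $j+1>L$. Hence

$$\sum_jk(2R,t_j)\le L\sum_{1\le i\le L}\frac1i\le CL\log(2+L),$$

and Theorem 3.3 completes the proof. □

*A sparse example.* Let $A=I$, and let $R$ be $r$ times the adjacency matrix of a graph whose smallest vertex cover has size $v$. Taking $d$ very small on such a cover and equal to $1$ elsewhere, the matrix $D(d)$ shows that $k(R,t)\le v$.

Conversely, suppose that $r\ge2$ and $t\le1/4$. Every edge $ab$ has $D_{aa}D_{bb}\ge4$, while $1+2\Delta_{aa}\le3/2$ for all $a$. The negative entries of $I-D+2\Delta$ therefore cover all edges, so $k(R,t)=v$.

For $r\ge20$, Theorem 5.1 gives $N(R,\varepsilon)=\varepsilon^{-\Theta(v)}$ as $\varepsilon\to0$. The example also shows that the residual index is NP-hard to compute, although the procedure of Section 3 needs only semidefinite programs to choose its shifts.

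## 6. Conclusions

For minimization over a box with a fixed interval lower bound on the Hessian, the worst-case number of convex subproblems is governed by the residual index. This integer is built from three devices of the original αBB method: the lower bounding Hessian, the Gerschgorin scaling and the diagonal shift. Combined with branching along suitable directions, these devices come within a quasi-polynomial of every algorithm in the model, after losses of a factor $20$ in the radius and $O(\log 2n)$ in the tolerance.

The constants have not been optimized, and no claim is made about practical running times. Appendix A shows that some loss in the radius is necessary in Theorem 4.7. Three questions remain open: whether the $\log\log$ factor in Theorem 5.2 can be removed, what is gained by recomputing the enclosure on subdomains, and how the bounds extend to nonconvex constraints with different interval Hessians.

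## References

Adjiman, C.S., Dallwig, S., Floudas, C.A. and Neumaier, A. (1998) A global optimization method, αBB, for general twice-differentiable constrained NLPs — I. Theoretical advances. *Comput. Chem. Engng* **22**, 1137–1158.

Ahmadi, A.A. and Hall, G. (2020) On the complexity of detecting convexity over a box. *Math. Programming* **182**, 429–443.

Bachoc, F., Cesari, T. and Gerchinovitz, S. (2021) Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977.

Ben-Tal, A. and Nemirovski, A. (2002) On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM J. Opt.* **12**, 811–833.

Fazel, M., Hindi, H. and Boyd, S. (2003) Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. *Proc. American Control Conference*, 2156–2162.

Floudas, C.A. and Kreinovich, V. (2007) On the functional form of convex underestimators for twice continuously differentiable functions. *Optim. Lett.* **1**, 187–192.

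Harvey, F.R. and Lawson, H.B. (2009) Dirichlet duality and the nonlinear Dirichlet problem. *Comm. Pure Appl. Math.* **62**, 396–443.

Hladík, M. (2015) On the efficient Gerschgorin inclusion usage in the global optimization αBB method. *J. Glob. Opt.* **61**, 235–253.

Lewis, A.S. (1996) Derivatives of spectral functions. *Math. Oper. Res.* **21**, 576–588.

Lewis, D.R. (1978) Finite dimensional subspaces of $L_p$. *Studia Math.* **63**, 207–212.

Maranas, C.D. and Floudas, C.A. (1994) Global minimum potential energy conformations of small molecules. *J. Glob. Opt.* **4**, 135–170.

Nemirovski, A., Roos, C. and Terlaky, T. (1999) On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Programming* **86**, 463–473.

Nemirovski, A. and Yudin, D.B. (1983) *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York.

Rudelson, M. and Vershynin, R. (2013) Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.

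Skjäl, A. and Westerlund, T. (2014) New methods for calculating αBB-type underestimators. *J. Glob. Opt.* **58**, 411–427.

Skjäl, A., Westerlund, T., Misener, R. and Floudas, C.A. (2012) A generalization of the classical αBB convex underestimation via diagonal and nondiagonal quadratic terms. *J. Opt. Theory Appl.* **154**, 462–490.

Stephens, C. (1997) Interval and bounding Hessians. In I.M. Bomze *et al.* (Eds.), *Developments in Global Optimization.* Kluwer, Dordrecht.

Vavasis, S.A. (1992) Approximation algorithms for indefinite quadratic programming. *Math. Programming* **57**, 279–311.

## Appendix A. The loss in the radius

The illustrative example shows that Theorem 4.7 becomes false if $10R$ is replaced by $R$.

**Theorem A.1.** *Let $A=I$ and $R=R_{1.1}$. Then $k(R,0.004)\ge n/12$, but $N(R,\varepsilon)=O_n(\varepsilon^{-\gamma})$ as $\varepsilon\to0$, for an absolute constant $\gamma$.*

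**Proof.** By (2), at most $1.008n/1.1<11n/12$ indices have $D_{aa}\le1.008$. This proves the first assertion.

Let $S_\delta=\{x\in B:f(x)\le f^*+\delta\}$, and let $v$ be the difference of two points of $S_\delta$. The second derivative of $f$ in the direction $v$ is at least $\|v\|_2^2-1.1\|v\|_1^2/n$. Since the value at the midpoint is at least $f^*$,

$$\|v\|_2^2-1.1\|v\|_1^2/n\le8\delta.\tag{14}$$

Three real numbers with sum zero satisfy $(\sum|a_i|)^2\le\frac83\sum a_i^2$. By the Cauchy–Schwarz inequality, the sides of any triangle therefore satisfy

$$\Big(\sum_i\|v_i\|_1\Big)^2\le\tfrac83\,n\sum_i\|v_i\|_2^2 .$$

Suppose that a triangle in $S_\delta$ has all side lengths in $[d,1.001d]$, with $d\ge90\sqrt\delta$. By (14), the left-hand side exceeds $8.1nd^2$, while the right-hand side is less than $8.02nd^2$. No such triangle exists.

Now let $d\ge90\sqrt\delta$, and take a $d$-separated subset of $S_\delta$ in a ball of radius $2d$. Color each pair by the integer part of $\log_{1.001}(\text{distance}/d)$. The number of colors is bounded and there is no monochromatic triangle. By Ramsey's theorem, the subset has at most $C_2$ points, for an absolute constant $C_2\ge2$.

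The part of $S_\delta$ in any ball of radius $2d$ is thus covered by $C_2$ balls of radius $d$. Iterating, $S_\delta$ is covered by $O_n(\delta^{-\gamma})$ balls of radius $180\sqrt\delta$, where $\gamma=\frac12\log_2C_2$.

Finally, apply the classical αBB algorithm with the valid parameter $\alpha=0.05$, bisecting all variables level by level. On cubes of side $h$, the separation distance is $\delta=nh^2/80$. After each level, the best value found is at most $f^*+\delta$. Every cube that is not discarded therefore meets $S_{2\delta}$, and there are $O_n(\delta^{-\gamma})$ such cubes. Summing over the levels until $\delta\le\varepsilon$ proves the second assertion. □
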